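# Lower bounds and odd-dimensional saturation for RBF neural networks of Hankel translates with piecewise polyharmonic activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Radial basis function neural networks of Hankel translates of order $\mu>-1/2$ are universal approximators for many discontinuous activation functions $\sigma$. We determine when universality can be improved to fast convergence, assuming that the profile $f(t)=t^{-\mu-1/2}\sigma(t)$ is bounded on bounded sets and smooth off a finite set. Targets have even, smooth or analytic profiles, and errors are measured in the usual weighted uniform norm. The parameters of the $N$ nodes are unrestricted. All analytic targets are approximated geometrically if, and only if, no power of the Bessel operator annihilates $f$ piecewise. If some power does, every analytic target outside a finite-dimensional space has error at least $\exp(-CN^{3/4}\log N)$. If such an $f$ also has a break, the networks saturate at an algebraic order exactly when $d=2\mu+2$ is an odd integer. For $f(t)=(1-t^2)_+^\kappa$ with $\kappa\in\mathbb N_0$, and analytic targets outside the exceptional space, the error has exact order $N^{-d-2\kappa}$ when $d$ is odd, and is $O(e^{-c\sqrt N})$ for every other $\mu$.

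**Keywords:** RBF; neural network; Hankel translation; lower bound; saturation; polyharmonic function

**Mathematics Subject Classification:** 41A25, 41A30, 41A40

## 1. Introduction

### 1.1. RBFNNs of Hankel translates

Let $I=(0,\infty)$ and $\mu>-1/2$, and put
$$\alpha=\mu+\tfrac12,\qquad d=2\mu+2=2\alpha+1 .$$
We say that $d$ is *odd* if it is an odd integer, that is, if $\alpha\in\mathbb N$.

A radial basis function neural network (RBFNN) of Hankel translates is a real linear combination of nodes $\tau_z(\lambda_r\sigma)$ with $z,r\in I$. Here $\tau_z$ is the Hankel translation of order $\mu$, $\sigma$ is the activation function, and $(\lambda_r\sigma)(t)=\sigma(rt)$ [1, 2]. It is convenient to work with the *profile* $f(t)=t^{-\alpha}\sigma(t)$ and with the Delsarte translation
$$(T_sf)(x)=\gamma\int_{-1}^1 f\big(\sqrt{s^2+x^2+2sxu}\,\big)(1-u^2)^{\alpha-1}\,du, \tag{1.1}$$
where $\gamma$ is chosen so that $T_s1=1$. With $c_\mu=2^\mu\Gamma(\mu+1)$, one has
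$$\tau_z(\lambda_r\sigma)(x)=c_\mu^{-1}(rxz)^\alpha (T_{rz}f)(rx).$$
The networks with $N$ nodes are therefore the functions $x^\alpha v(x)$ with $v$ in
$$\Sigma_N=\Big\{\sum_{i=1}^N w_i\,(T_{s_i}f)(r_ix):\ w_i\in\mathbb R,\ r_i,s_i\in I\Big\}.$$
Writing $\|\cdot\|$ for the essential supremum norm on $(0,1]$, we study
$$E_N(g)=\inf_{v\in\Sigma_N}\|g-v\|.$$
This is the error of best approximation of $x^\alpha g(x)$ in the norm $\|\cdot\|_{\mu,\infty,1}$ of [1]. Other intervals $(0,c]$ reduce to this one by dilation.

### 1.2. From universal approximation to rates

The density of networks of this type was investigated by Arteaga and Marrero [3] and by Marrero [2]. In [1], Marrero proved that $E_N(g)\to0$ for all $g\in C[0,1]$ whenever $f$ is a.e. continuous, essentially bounded on bounded sets, and not an even polynomial. This parallels the theorems of Leshno et al. [4] and Liao et al. [5]. The criterion has the same form for all $\mu$, although it is suggested in [1] that tuning $\mu$ can improve performance.

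We ask how far this conclusion can be strengthened, particularly for the activation functions that [1] adds to the theory, such as the one with step profile $\mathbf 1_{(0,1)}$.

For classical networks, Mhaskar [6] obtained fast rates when the activation function is smooth and nonpolynomial on some interval. Geuchen and Voigtlaender [7] treated complex networks under a local nonpolyharmonicity assumption. Hypotheses of this kind exclude step functions. Saturation is classical for splines [8]. It has recently been studied for ReLU$^k$ networks [9] and for kernel approximation [10], under quasi-uniformity conditions on the inner parameters or centers. We know of no published lower bound for RBFNNs of Hankel translates. The bounds below require neither separated parameters nor bounded weights.

### 1.3. Classes of profiles and targets

Let $D=d/dx$ and $\Delta=D^2+(2\alpha/x)D$. For integer $d$, this is the radial Laplacian of $\mathbb R^d$.

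- A real profile $f$ is *piecewise smooth* if it is bounded on bounded subsets of $I$ and is $C^\infty$ off a finite set. Its values on finite sets are disregarded. The theorem of [1] applies to every such $f$ other than an even polynomial.
- A piecewise smooth $f$ is *piecewise polyharmonic of order* $M\in\mathbb N$ if $\Delta^Mf=0$ off a finite set. Each piece then extends analytically to $I$. A *break* is a point of $I$ at which the two adjacent pieces have different extensions.
- A *smooth target* is a real, even function $g\in C^\infty[-1,1]$. It is an *analytic target* if it extends holomorphically to a neighborhood of $[-1,1]$.
- $\mathcal P_M$ is the space of even polynomials of degree less than $2M$.

Positive constants $c,C$ may depend on $\mu$, $f$, $g$ and other fixed data. They never depend on $N$, $n$, or the parameters of a network.

### 1.4. Structure and main results

Section 2 collects the preliminaries, and Section 3 proves two lower bounds. In Section 4, the piecewise smooth profiles are divided into the following three classes (Theorem 4.3). In the table, $g$ is an analytic target, and $g\notin\mathcal P_M$ in the lower bounds.

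| Profile $f$ | Behavior of $E_N(g)$ |
|---|---|
| Not piecewise polyharmonic | $O(e^{-cN})$ |
| Piecewise polyharmonic of order $M$, with a break, and $d$ not odd | $O(N^{-k})$ for all $k$, but at least $\exp(-CN^{3/4}\log N)$ |
| Piecewise polyharmonic of order $M$, with $d$ odd or without breaks | At least $cN^{-(2M+d-2)}$ or $cN^{-2M}$, respectively |

Section 5 deals with truncated powers and shows that the exponent $2M+d-2$ is attained for every $M$ and every odd $d\ge 3$. For instance, the step profile approximates $g(x)=x^2$ with error of exact order $N^{-3}$ when $\mu=1/2$. For $0<|\mu-1/2|<1$, the error lies between $\exp(-CN^{3/4}\log N)$ and $Ce^{-c\sqrt N}$.

Several ingredients are borrowed. The first row of the table follows the argument of [4, 6], and the proof of Theorem 3.2 ends with the usual lower estimate for free-knot splines. Wronskians were used to count zeros of sums of functions by Voorhoeve and van der Poorten [11], and Binyamini et al. [12] bound the zeros of sums of radicals by an ODE method. Here Wronskians serve to propagate smallness past the singularities of a network. The geometric mesh of Section 5 goes back to DeVore and Scherer [13].

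## 2. Preliminaries: the translation and the Poisson operator

A change of variables in (1.1) gives $(T_sf)(x)=\int_I f(t)K(x,s,t)\,dt$, where
$$K(x,s,t)=4^{1-\alpha}\gamma\, t\,(xs)^{1-2\alpha}\big[(x^2-(s-t)^2)((s+t)^2-x^2)\big]^{\alpha-1} \tag{2.1}$$
for $|s-t|<x<s+t$, and $K=0$ otherwise. If $f$ is smooth near $[|x-s|,x+s]\subset I$, then $T_sf$ is smooth near $x$ and satisfies the classical identity [14]
$$\Delta T_sf=T_s\Delta f. \tag{2.2}$$
If $f$ is smooth near $s$, then (1.1) defines an even smooth function near $x=0$. By (2.2), its Taylor series is
$$\sum_{j\ge0}\frac{(\Delta^jf)(s)}{\Delta^j(x^{2j})}\,x^{2j}, \tag{2.3}$$
where the denominators are positive constants.

An even smooth solution of $\Delta^Mg=0$ on an interval centered at $0$ belongs to $\mathcal P_M$. Indeed, $\Delta g=0$ forces $x^{2\alpha}g'$ to be constant for $x>0$, hence zero. The general case follows by induction, since $\Delta\mathcal P_{j+1}=\mathcal P_j$. In particular, if $\Delta^Mp=0$ on $I$, then $T_sp$ agrees on $(-s,s)$ with an element of $\mathcal P_M$.

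Let $\overline\Sigma_N$ be the closure of $\Sigma_N$ in $\|\cdot\|$. Then $E_N(g)$ is the distance from $g$ to $\overline\Sigma_N$, and $\overline\Sigma_m+\overline\Sigma_n\subset\overline\Sigma_{m+n}$. If $f$ is piecewise smooth and nonzero, the constants lie in $\overline\Sigma_1$, because $(T_sf)(r\,\cdot)\to f(s)$ as $r\to0$ at each continuity point $s$.

**Lemma 2.1.** *Suppose that $U(\cdot,r)=\sum_{j<n}r^jU_j+o(r^{n-1})$ in the norm $\|\cdot\|$ as $r\to0+$. Then each $\sum_{j<n}c_jU_j$ is a limit of linear combinations of $n$ functions $U(\cdot,r)$, with arbitrarily small $r>0$.*

*Proof.* Solve the Vandermonde system $\sum_{i=1}^nw_i(ih)^j=c_j$ $(0\le j<n)$. Then $w_i=O(h^{1-n})$, so $\sum_iw_iU(\cdot,ih)$ has the required limit as $h\to0+$. □

The Poisson operator
$$(P\psi)(x)=\int_0^1\psi(xu)(1-u^2)^{\alpha-1}du=x^{1-2\alpha}\int_0^x\psi(\xi)(x^2-\xi^2)^{\alpha-1}d\xi$$
is bounded for $\|\cdot\|$. Euler's beta integral gives constants $\beta_j>0$ such that
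$$\int_a^x(x^2-\xi^2)^{\alpha-1}(\xi^2-a^2)^j\,\xi\,d\xi=\beta_j(x^2-a^2)^{\alpha+j}\qquad(0\le a<x,\ j\in\mathbb N_0). \tag{2.4}$$
We also need the classical inversion of $P$.

**Lemma 2.2.** *Every $g\in C^\infty[0,1]$ can be written as $g(0)+P\psi$, with $\psi\in C^\infty[0,1]$ and $\psi(0)=0$. If $g$ is holomorphic near $[0,1]$, so is $\psi$.*

*Proof.* Assume $g(0)=0$. Fix an integer $k>\alpha$ and put
$$\psi(x)=\prod_{j=0}^{k-1}(xD+1+2j)\int_0^1g(xu)\,u^{2\alpha}(1-u^2)^{k-\alpha-1}du .$$
For a monomial $g$, the beta integral gives $P\psi=2^{k-2}\Gamma(\alpha)\Gamma(k-\alpha)\,g$. The identity extends to $C^k[0,1]$ by density. Dividing $\psi$ by this constant, we obtain all the assertions. □

## 3. Lower bounds for piecewise polyharmonic profiles

Throughout this section, $f$ is piecewise polyharmonic of order $M$, with breaks $t_1,\dots,t_\nu$ $(\nu\ge0)$. The *knots* of the node $(T_sf)(r\,\cdot)$ are $s/r$ and the numbers
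$$a_j=|s-t_j|/r,\qquad b_j=(s+t_j)/r\qquad(1\le j\le\nu).$$
An element of $\Sigma_N$ thus has at most $(2\nu+1)N$ knots, counted with repetitions.

**Lemma 3.1.** *Off its knots, a node is smooth on $I$, and its image under $\Delta^M$ equals $\sum_j\phi_j\mathbf 1_{(a_j,b_j)}$. Each $\phi_j$ has the form*
$$\phi(x)=x^{1-4M}R(x^2)\,(1-a^2/x^2)^{\alpha-2M}(b^2-x^2)^{\alpha-2M}, \tag{3.1}$$
*with $(a,b)=(a_j,b_j)$ and $R$ a real polynomial of degree at most $4M$. Moreover:*

*(i) If $d$ is odd, then $\phi_j\in\operatorname{span}\{x^{2-d+2l}:0\le l\le d-3\}$.*

*(ii) If $d$ is not odd, then no $\phi_j$ vanishes identically.*

*Proof.* By dilation we may take $r=1$. The distribution $\Delta^Mf$ on $I$ acts by
$$\varphi\mapsto\sum_{j}\sum_{l<2M}c_{jl}\varphi^{(l)}(t_j).$$
For each $j$, some $c_{jl}$ is nonzero, since otherwise $f$ would be analytic at $t_j$.

If $x_0\in I$ is not a knot, then $|x_0-s|$ and $x_0+s$ are positive and are not breaks. Choose $\chi\in C_c^\infty(|x_0-s|,x_0+s)$ equal to $1$ near the breaks in that interval. Identity (2.2) applies to $(1-\chi)f$. The kernel $K$ is smooth for $x$ near $x_0$ and $t$ near $\operatorname{supp}\chi$, so mollification extends (2.2) to the distribution $\chi f$. Iterating and adding, we obtain
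$$\Delta^MT_sf(x)=\sum_{j}\sum_{l<2M}c_{jl}\,\partial_t^lK(x,s,t_j)$$
near $x_0$. Differentiation of (2.1) now gives (3.1).

If $\alpha\in\mathbb N$, the expression (2.1) is $x^{1-2\alpha}$ times a polynomial in $x^2$ of degree $2\alpha-2$. This proves (i).

If $\alpha\notin\mathbb N$, let $l$ be the largest index with $c_{jl}\ne0$. As $x\uparrow b_j$, the function $\phi_j$ is asymptotic to a nonzero multiple of $(b_j-x)^{\alpha-1-l}$. This proves (ii). □

**Theorem 3.2.** *Let $f$ be piecewise polyharmonic of order $M$. Suppose either that $d$ is odd and $m=2M+d-2$, or that $f$ has no break and $m=2M$. Then every smooth target $g\notin\mathcal P_M$ satisfies $E_N(g)\ge cN^{-m}$ for all $N\in\mathbb N$.*

*Proof.* In the first case put $\mathcal L=\prod_{l=0}^{d-3}\big(xD-(2-d+2l)\big)\Delta^M$. In the second put $\mathcal L=\Delta^M$. This operator has order $m$ and, by Lemma 3.1, annihilates every network off its knots.

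If $\mathcal Lg=0$ on $(0,1)$, the even smooth function $\Delta^Mg$ is there a combination of odd powers. It must then vanish, whence $g\in\mathcal P_M$. Consequently, $|\mathcal Lg|\ge c$ on some nondegenerate compact interval $J\subset(0,1)$.

Given $v\in\Sigma_N$, there is an interval $(x_0,x_0+h)\subset J$ without knots, where $h=c/N$. Fix a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$. Integration by parts yields
$$ch\le\Big|\int\mathcal L(g-v)(x)\,\chi\Big(\frac{x-x_0}{h}\Big)dx\Big|\le Ch^{1-m}\|g-v\|.\qquad\square$$

When $d$ is not odd and $f$ has a break, we use operators that depend on the network. In the next two lemmas, the constants depend only on $\alpha$ and $M$.

We take principal branches in (3.1). Then $\phi$ is holomorphic and odd on
$$\mathbb C\setminus\{x\in\mathbb R:\ |x|\le a\ \text{or}\ |x|\ge b\},$$
and it is real on $(a,b)$.

**Lemma 3.3.** *Any family of at most $n\ge1$ functions of the form (3.1) is annihilated by an operator*
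$$L=(D-\omega_m)\cdots(D-\omega_1),\qquad 0\le m\le n,$$
*with the following properties. Each $\omega_k$ is a real rational function $\sum_\zeta e_\zeta/(x-\zeta)$ with at most $Cn^2$ terms, where $e_\zeta\in\mathbb R$ and $\sum|e_\zeta|\le Cn^2$. The least common denominator of the coefficients of $L$ has degree at most $Cn^2$.*

*Proof.* Work in the upper half-plane, and select a maximal linearly independent subfamily $\phi_1,\dots,\phi_m$. Put
$$Q_i=xR_i(x^2)(x^2-a_i^2)(b_i^2-x^2).$$
For $j\le k$, the derivative $\phi_i^{(j)}$ is $\phi_iQ_i^{-k}$ times a real polynomial of degree at most $Ck$. Hence every $k\times k$ minor of $(\phi_i^{(j)})_{1\le i\le k,\,0\le j\le k}$ is $\prod_{i\le k}\phi_iQ_i^{-k}$ times a real polynomial of degree at most $Ck^2$.

This applies to the Wronskians $W_k=W(\phi_1,\dots,\phi_k)\not\equiv0$. It also applies to the cofactors that give the coefficients of
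$$Lu=W(\phi_1,\dots,\phi_m,u)/W_m,$$
which proves the claim about denominators. Finally, the classical Frobenius factorization of $L$ is the stated product with $\omega_k=W_k'/W_k-W_{k-1}'/W_{k-1}$, where $W_0=1$. The properties of $\omega_k$ follow from the form of $W_k$. □

Since $\Delta=(D+2\alpha/x)D$, the operator $L\Delta^M$ is a product of at most $n+2M$ factors of the same kind. By its *poles* we mean the poles of all these factors. There are at most $Cn^3$ of them.

**Lemma 3.4.** *Let $L$ be as in Lemma 3.3, and let $\Lambda\ge2$. Let $\Gamma$ be a path of length at most $\Lambda$, at distance at least $1/\Lambda$ from the poles of $L\Delta^M$, which begins with a real segment $J_0$ of length at least $1/\Lambda$. If $u$ is holomorphic near $\Gamma$ and real on $J_0$, then*
$$\sup_\Gamma\big(|u|+|\Delta^Mu|\big)\le\Lambda^{Cn^3}\Big(\sup_{J_0}|u|+\sup_\Gamma|L\Delta^Mu|\Big).$$

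*Proof.* Renumber the factors so that $L\Delta^M=(D-\omega_m)\cdots(D-\omega_1)$, with $m\le n+2M$. Let $h_k=\exp\int\omega_k$, the integral being taken along $\Gamma$. Then $h_k>0$ on $J_0$, and $|h_k|$ is a constant multiple of $\prod|x-\zeta|^{e_\zeta}$.

Each $|x-\zeta|$ varies along $\Gamma$ by a factor of at most $1+\Lambda^2$. Thus $|h_k|$ varies by a factor of at most $A=\Lambda^{Cn^2}$. Set $u_0=u$ and
$$u_k=(D-\omega_k)u_{k-1}=h_k\,(u_{k-1}/h_k)'.$$

We claim that every subinterval of $J_0$ of length $3^{k-m}|J_0|$ contains a point at which
$$|u_k|\le(2\cdot3^m\Lambda A)^k\sup_{J_0}|u|.$$
This is clear for $k=0$. For the inductive step, choose such points for $u_{k-1}$ in the two outer thirds of the subinterval. They are at least $3^{-m}/\Lambda$ apart, and the mean value theorem applied to $u_{k-1}/h_k$ gives the claim.

On the other hand, integration along $\Gamma$ shows that
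$$\sup_\Gamma|u_{k-1}|\le A\Big(\inf_{J_0}|u_{k-1}|+\Lambda\sup_\Gamma|u_k|\Big).$$
Descend from $k=m$. Since $(2\cdot3^m\Lambda A)^{Cm}\le\Lambda^{Cn^3}$, every $u_k$ obeys the asserted bound. This includes $u_0=u$ and $u_{2M}=\Delta^Mu$. □

Recall the two-constants inequality [15]. If $u$ is holomorphic in a bounded domain with piecewise smooth boundary, and continuous on its closure, then $\log|u(x)|$ is at most the boundary integral of $\log|u|$ against harmonic measure at $x$. We use it mainly in this form:

**(H)** *Let $\varepsilon\ge e^{-N}$. Suppose that $|u|\le e^{CN^4}$ on the boundary, and that $|u|\le\varepsilon$ there outside a set of harmonic measure $O(N^{-5})$ at $x$. Then $|u(x)|\le C\varepsilon$.*

The next proof rests on parity: $\Delta^Mg$ is even, whereas each piece of $\Delta^Mv$ is odd. We compare them on a long range of scales that contains few knots.

**Theorem 3.5.** *Let $\mu>-1/2$, and let $f$ be piecewise polyharmonic of order $M$. Every analytic target $g\notin\mathcal P_M$ satisfies*
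$$E_N(g)\ge\exp\big(-CN^{3/4}\log N\big)\qquad(N\ge2).$$

*Proof.* Since $E_N$ is nonincreasing, we may take $N$ large. Let $v\in\Sigma_N$ with $\|g-v\|\le1$, and put $\varepsilon=\max\{\|g-v\|,e^{-N}\}$. It suffices to prove the bound for $\varepsilon$, because that bound exceeds $e^{-N}$ for large $N$. Put $\rho=N^{-16}$.

*Step 1: Choice of scale.* The intervals $[N^{-13j-12},N^{-13j}]$, for $1\le j\le\lceil N^{3/4}\rceil$, are disjoint. One of them contains at most
$$n=\lceil(2\nu+1)N^{1/4}\rceil$$
knots, counted with repetitions. For that $j$, set $\delta=N^{-13j-6}$, and replace $v,g$ by $v(\delta\,\cdot),g(\delta\,\cdot)$.

Now $X=[N^{-6},N^6]$ contains at most $n$ knots, and $|v-g|\le\varepsilon$ on $X$ off these knots. The functions $g$ and $G=\Delta^Mg$ are even, holomorphic and bounded by $C$ on $|x|\le2N^6$. Before rescaling, $\Delta^Mg$ vanished to at most a finite order at $0$. Hence
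$$G(\mathrm i)\in\mathbb R,\qquad |G(\mathrm i)|\ge c\,\delta^{C}\ge\exp(-CN^{3/4}\log N). \tag{3.2}$$

The knots divide the interior of $X$ into open intervals, which we call *gaps*. On a gap $J$ we have $\Delta^Mv=U_J$, where $U_J$ is the sum of those terms (3.1) of the network for which $J\subset(a,b)$. It is holomorphic in the simply connected domain $\Omega_J=(\mathbb C\setminus\mathbb R)\cup J$, and
$$U_J(-\bar x)=-\overline{U_J(x)}\qquad(\operatorname{Im}x>0). \tag{3.3}$$
Being a solution of a linear equation that is regular in $\Omega_J$, the restriction $v|_J$ extends to a holomorphic function $v_J$ there.

*Step 2: A growth bound independent of the weights.* We show that, if $|J|\ge\rho$, then
$$|v_J(x)|+|U_J(x)|\le e^{N^4}\qquad\big(|x|\le N^6,\ \operatorname{dist}(x,\mathbb R\setminus J)\ge\rho/2\big). \tag{3.4}$$

Apply Lemma 3.3 to all the terms of $U_J$. This gives an operator $L_J$ with $L_J\Delta^Mv_J=0$. Surround the $O(N^3)$ poles of $L_J\Delta^M$ by discs of radius $N^{-20}$. Their diameters add up to $o(\rho)$. We can therefore find:

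- a segment $J_0\subset J$ of length $N^{-20}$ that misses the projections of the discs onto $\mathbb R$;
- a circle centered at $x$, with radius in $(\rho/8,\rho/4)$, that misses the discs;
- a horizontal line other than $\mathbb R$, within $\rho/8$ of $x$, that misses the discs.

Follow $J_0$, move vertically to the line, move along the line to the circle, and go around the circle. This path lies in $\Omega_J$. Lemma 3.4, with $\Lambda=N^{20}$, bounds $|v_J|+|U_J|$ on it by $N^{CN^3}$. The maximum principle gives (3.4).

*Step 3: Removal of the knots in $X$.* Apply Lemma 3.3 to the at most $n$ terms having $a$ or $b$ in $X$, and call the resulting operator $L$. Let $\mathcal Z$ consist of the poles of $L\Delta^M$ and the knots in $X$, so that $\#\mathcal Z\le CN^{3/4}$. Take the monic least common denominator of the coefficients of $L$, delete its factors $x-\zeta$ with $|\zeta|>N^6$, and call the result $Q$.

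Each remaining term of the network occurs either on every gap or on none. Therefore
$$Z=QL(U_J-G)=QL\Delta^M(v_J-g)$$
does not depend on $J$, and is holomorphic in the whole annulus $N^{-6}<|x|<N^6$.

Suppose that $|x|\le N^6$ and $\operatorname{dist}(x,\mathcal Z)\ge\rho$. Cauchy's estimates, applied to one factor at a time, give for holomorphic $u$
$$|QL\Delta^Mu(x)|\le N^{Cn^2}\sup_{|y-x|\le N^{-21}}|u(y)|. \tag{3.5}$$
Choose a rectangle $\mathcal R=[x_1,x_2]\times[-y_1,y_1]$ whose boundary is at distance at least $\rho$ from $\mathcal Z$, with
$$x_1\in[2N^{-6},3N^{-6}],\qquad x_2\in[N^6/3,N^6/2],\qquad y_1\in[1,2].$$
Around each boundary point, (3.4) holds on a disc of radius $\rho/2$, for the gap containing $x_1$ or for the one containing $x_2$. By (3.5) and the maximum principle, $|Z|\le e^{2N^4}$ on $\mathcal R$.

Let $\mathcal E$ be the set of points of $[x_1,x_2]$ within $\rho$ of $\mathcal Z$. Its measure is at most $N^{-15}$. For $x\in[x_1,x_2]\setminus\mathcal E$, let $J$ be the gap containing $x$. Apply (H) to $v_J-g$ in the upper and lower half-discs of radius $\rho/2$ centered at $x$. We obtain $|v_J-g|\le C\varepsilon$ within distance $\rho N^{-5}=N^{-21}$ of $x$. So, by (3.5),
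$$|Z|\le N^{Cn^2}\varepsilon\qquad\text{on }[x_1,x_2]\setminus\mathcal E. \tag{3.6}$$

*Step 4: Propagation above the knots.* Choose $x_0\in[1,2]$ at distance at least $2/N$ from $\mathcal Z$, and let $J$ be its gap. Choose $\eta\in[N^{-10},2N^{-10}]$ so that the line $\operatorname{Im}x=\eta$ is at distance at least $\rho$ from $\mathcal Z$. Let $\Gamma$ follow $[x_0-1/N,x_0]$, rise to $x_0+\mathrm i\eta$, and then sweep out the segment
$$\Gamma_1=[N^{-5},N^5]+\mathrm i\eta .$$

Consider harmonic measure in the upper half of $\mathcal R$, at a nonreal point of $\Gamma$. The three nonreal sides have measure $O(\eta N^5)=O(N^{-5})$, by comparison with a half-disc of radius $N^{-5}/2$. The set $\mathcal E$ has measure at most $|\mathcal E|/\eta\le N^{-5}$, by comparison with the half-plane, since $\operatorname{dist}(\Gamma,\mathcal E)\ge\eta$.

Thus (H) and (3.6) give $|Z|\le N^{Cn^2}\varepsilon$ on $\Gamma$. Also, $|Q|\ge N^{-Cn^2}$ there. Lemma 3.4, applied to $v_J-g$ with $\Lambda=N^{16}$, yields
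$$|U_J-G|\le\varepsilon_1:=N^{Cn^3}\varepsilon\qquad\text{on }\Gamma_1. \tag{3.7}$$

*Step 5: Parity.* Since $n^3\le CN^{3/4}$, we are done if $\varepsilon_1>1$. Otherwise, consider the half-annulus
$$\{x:\ \operatorname{Im}x>\eta,\ N^{-5}<|x-\mathrm i\eta|<N^5\}.$$
On its right base, (3.7) holds. On its left base, $|U_J-G|\le C$, by (3.3) and (3.7). On its two arcs, $|U_J-G|\le2e^{N^4}$, by (3.4).

At the point $\mathrm i$, the arcs have harmonic measure $O(N^{-5})$. By symmetry, each base then has measure at least $1/3$. Hence
$$|U_J(\mathrm i)-G(\mathrm i)|\le C\varepsilon_1^{1/3}.$$
By (3.3), $U_J(\mathrm i)$ is purely imaginary, while $G(\mathrm i)$ is real. It follows that $|G(\mathrm i)|\le C\varepsilon_1^{1/3}$. Together with (3.2), this gives $\varepsilon\ge\exp(-CN^{3/4}\log N)$. □

## 4. Upper bounds and the classification of piecewise smooth profiles

We now show that Theorem 3.2 describes all cases of algebraic saturation. For a real Laurent polynomial $\pi$, write $\pi_+=\pi\mathbf 1_{(1,\infty)}$.

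**Lemma 4.1.** *Let $\pi\neq0$ have a zero of order at least $k\ge1$ at $1$. Let $\psi\in C^\infty[0,1]$ with $\psi(0)=0$. For each $N\ge2$, some linear combination of at most $CN$ functions $\pi_+(\cdot/a)$, with $0<a\le1$, is within $CN^{-k-1}$ of $\psi$.*

*Proof.* Put $\varphi(z)=\pi_+(e^z)$, and $\Psi(z)=\psi(e^z)$ for $z\le0$. The function $\Psi$ and each of its derivatives are $O(e^z)$.

Let $V$ be the span of the $m$ exponentials $e^{jz}$ that occur in $\pi(e^z)$. Let $p$ be the monic polynomial with $\ker p(D)=V$. Then $p(D)\varphi=q(D)\delta_0$ for a real polynomial $q$, and $q\neq0$ because $\varphi\notin V$.

Choose $\theta\in(0,1)$ different from the real parts of the zeros of $q$. The equation $q(D)w=p(D)\Psi$ has a real solution on $(-\infty,0]$ that is $O(e^{\theta z})$, together with each of its derivatives. To construct it, invert each factor $D-\zeta$ by integrating from $-\infty$ if $\operatorname{Re}\zeta<\theta$, and from $0$ otherwise; then take the real part.

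Set $\ell=\lceil(k+1)\theta^{-1}\log N\rceil$ and
$$\Psi_0(z)=\int_{-\ell}^0\varphi(z-y)w(y)\,dy .$$
On $(-\ell,0)$ we have $p(D)(\Psi-\Psi_0)=0$. The right derivatives of $\Psi-\Psi_0$ at $-\ell$, of orders $0,\dots,m-1$, are $O(e^{-\theta\ell})$. The functions $\pi(e^{z+i})$, $0\le i<m$, form a basis of $V$. Hence there are coefficients $c_i=O(e^{-\theta\ell})$ such that
$$\Psi(z)-\Psi_0(z)-\sum_{i<m}c_i\varphi(z+\ell+i)$$
vanishes on $(-\ell,0]$. For $z\le-\ell$, this difference is $O(e^{-\theta\ell})=O(N^{-k-1})$.

It remains to discretize $\Psi_0$. For $0\le i<\ell$, divide $[-i-1,-i]$ into $\lceil Ne^{-\theta i/(k+1)}\rceil$ equal cells. There are $O(N)$ cells in total.

On a cell $J$, replace $w(y)\,dy$ by a signed measure with at most $m+1$ atoms, total variation at most $\int_J|w|$, and the same integrals of the $m$ functions $e^{-jy}$. Such a measure exists by Carathéodory's theorem, applied to the convex hull of $\{\pm(e^{-jy})_j:y\in J\}$.

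This replacement changes $\Psi_0(z)$ only for $z$ in the interior of $J$. There, the change is at most
$$C|J|^k\int_J|w|\le CN^{-k-1}.\qquad\square$$

**Lemma 4.2.** *Let $f$ be piecewise polyharmonic with a break, and suppose that $d$ is not odd. For each $k\in\mathbb N$, there are $m\in\mathbb N$ and a polynomial $\pi\ne0$, with a zero of order at least $k$ at $1$, such that*
$$P[\pi_+(\cdot/a)]\in\overline\Sigma_m\qquad(0<a\le1).$$

*Proof.* Let $M$ be the order of $f$. Dilating $f$ does not change $\Sigma_N$, so we may assume that $1$ is a break. Near $1$, write $f=p+h\mathbf 1_{(1,\infty)}$, where $\Delta^Mp=\Delta^Mh=0$ on $I$.

For $a\in[0,1]$, small $r>0$, and $s=1-ra$, define
$$H(x,a,r)=(T_sf)(rx)-(T_sp)(rx)\qquad(0<x\le1).$$
If $a>0$, then $(T_sp)(r'x)$ coincides with the node $(T_sf)(r'x)$ for $0<r'<ra$. For $0<r'<s$, it is a polynomial in $r'^2$ of degree less than $M$. Lagrange interpolation therefore gives $(T_sp)(r\,\cdot)\in\Sigma_M$, and so
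$$H(\cdot,a,r)\in\Sigma_{M+1}\qquad(0<a\le1). \tag{4.1}$$

We have $H=0$ for $x\le a$. For $x>a$, the substitution $t=s+r\xi$ in (2.1) gives
$$H=\gamma x^{1-2\alpha}\int_a^x(x^2-\xi^2)^{\alpha-1}\,h(t)\Big(\frac ts\Big)^{\alpha}\Big(1-\frac{r^2(x^2-\xi^2)}{4st}\Big)^{\alpha-1}d\xi .$$
Apart from its first factor, the integrand is a convergent power series in $ra$, $r\xi$ and $r^2(x^2-\xi^2)$. For $j\ge1$, identity (2.4) and Fubini's theorem show that
$$\int_a^x\xi^l(x^2-\xi^2)^{\alpha-1+j}d\xi=\frac1{\beta_{j-1}}\int_a^x(x^2-y^2)^{\alpha-1}\Big[y\int_a^y\xi^l(y^2-\xi^2)^{j-1}d\xi\Big]dy .$$
The bracket is a homogeneous polynomial of degree $l+2j$ in $(y,a)$. Consequently,
$$H(\cdot,a,r)=\sum_{i\ge0}r^i\,P\big[\mathbf 1_{(a,\infty)}\pi_i(\cdot,a)\big], \tag{4.2}$$
where $\pi_i$ is a homogeneous polynomial of degree $i$ in two variables. The series converges in norm for small $r$.

We claim that the polynomials $\pi_i(\cdot,1)$ span an infinite-dimensional space. Otherwise their degrees are bounded, so $\pi_i(\cdot,0)=0$ for large $i$. By (4.2) with $a=0$, the function $T_1f$ is then a polynomial on some interval $(0,r)$. However, Lemma 3.1(ii) shows that, for small $x>0$,
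$$\Delta^MT_1f(x)=x^{1-4M}R(x^2)(4-x^2)^{\alpha-2M},\qquad R\ne0.$$
This function is not rational, since $\alpha\notin\mathbb N$. The claim follows.

Some nonzero finite combination $\pi=\sum_{i<i_0}c_i\pi_i(\cdot,1)$ therefore vanishes to order at least $k$ at $1$. Since $\pi(\xi/a)=\sum c_ia^{-i}\pi_i(\xi,a)$, Lemma 2.1, together with (4.1) and (4.2), proves the assertion with $m=i_0(M+1)$. □

**Theorem 4.3.** *Let $\mu>-1/2$, and let $f$ be piecewise smooth.*

*(i) If $f$ is not piecewise polyharmonic, then $\mathcal P_N\subset\overline\Sigma_N$ for all $N$. Hence $E_N(g)=O(N^{-k})$ for every smooth target and every $k$, and $E_N(g)=O(e^{-cN})$ for every analytic target.*

*(ii) If $f$ is piecewise polyharmonic of order $M$ with a break, and $d$ is not odd, then $E_N(g)=O(N^{-k})$ for every smooth target and every $k$. However, every analytic target $g\notin\mathcal P_M$ has $E_N(g)\ge\exp(-CN^{3/4}\log N)$ for $N\ge2$.*

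*(iii) If $f$ is piecewise polyharmonic of order $M$, and either $d$ is odd or $f$ has no break, then every smooth target $g\notin\mathcal P_M$ has $E_N(g)\ge cN^{-m}$, with $m$ as in Theorem 3.2.*

*Proof.* The lower bounds are Theorems 3.2 and 3.5.

In case (i), given $N$, there is an open interval on which $f$ is smooth and $\Delta^Nf$ has no zeros. No $\Delta^jf$ with $j<N$ can vanish on a subinterval of it. Thus there is a point $s$ at which all these functions are nonzero. By (2.3) and Lemma 2.1, with $r^2$ as parameter, $\mathcal P_N\subset\overline\Sigma_N$. The rates are the Jackson and Bernstein rates of polynomial approximation on $[-1,1]$ [8], since approximants of an even function can be symmetrized.

In case (ii), write $g=g(0)+P\psi$ by Lemma 2.2. Take $\pi$ from Lemma 4.2, approximate $\psi$ by Lemma 4.1, and apply $P$. This produces an element of $\overline\Sigma_{CN}$ within $CN^{-k-1}$ of $g$. □

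**Remark 4.4.** Since $\Delta t^j=j(j+d-2)t^{j-2}$, a positive odd power is annihilated by some power of $\Delta$ exactly when $d$ is odd. Let $f$ be a polynomial on $(0,1)$ that contains an odd power, and let $f=0$ on $(1,\infty)$. An example is Wendland's function $(1-t)_+^4(4t+1)$. Then $f$ falls under (iii) when $d$ is odd, and under (i) for every other $\mu$.

## 5. The step profile and the truncated powers

We interpret $y_+^0$ as the indicator of $y>0$.

**Theorem 5.1.** *Let $\kappa\in\mathbb N_0$ and $f(t)=(1-t^2)_+^\kappa$. Let $g\notin\mathcal P_{\kappa+1}$ and $N\ge2$.*

*(i) If $d$ is odd and $g$ is a smooth target, then*
$$cN^{-d-2\kappa}\le E_N(g)\le CN^{-d-2\kappa}.$$

*(ii) If $d$ is not odd and $g$ is an analytic target, then*
$$\exp(-CN^{3/4}\log N)\le E_N(g)\le C\exp(-c\sqrt N).$$

*Proof.* The lower bounds follow from Section 3 with $M=\kappa+1$.

For the upper bounds, fix $a\in(0,1]$. In the proof of Lemma 4.2, take $p=-h=(1-t^2)^\kappa$, and note that (4.1) was obtained without any restriction on $d$. Put
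$$F(u)=\int_u^1(y-u)^\kappa(1-y^2)^{\alpha-1}dy,\qquad \rho=\frac r{2(1-ra)} .$$
With $s=1-ra$, we have
$$\frac{1-s^2-r^2x^2}{2srx}=\frac ax-\rho\,\frac{x^2-a^2}{x}.$$
By (1.1), $H(x,a,r)$ is therefore a nonzero constant multiple of
$$Y(x,\rho)=\mathbf 1_{(a,\infty)}(x)\,x^\kappa F\Big(\frac ax-\rho\,\frac{x^2-a^2}{x}\Big).$$
Hence $Y(\cdot,\rho)\in\Sigma_{\kappa+2}$ for all small $\rho>0$.

(i) Here $F$ is a polynomial of degree $\kappa+2\alpha-1$, with a zero of order $\kappa+\alpha$ at $1$. By interpolation in $\rho$, we get $Y(\cdot,\rho)\in\Sigma_{(\kappa+2)(\kappa+2\alpha)}$ for every real $\rho$. The choice $\rho=-1/(2a)$ gives $a^\kappa\pi_+(x/a)$, where
$$\pi(x)=x^\kappa F\Big(1+\frac{(x-1)^2}{2x}\Big).$$
This Laurent polynomial has a zero of order $2\kappa+2\alpha=d+2\kappa-1$ at $1$. Lemma 4.1, applied to $g-g(0)$, gives the upper bound.

(ii) The function $F(u)$ is $(1-u)^{\kappa+\alpha}$ times a function holomorphic in $|1-u|<2$. In $Y$, the argument satisfies $1-u=(1-a/x)(1+\rho(x+a))$. Thus $Y$ is a power series in $\rho$ that converges in norm for $|\rho|<1/4$.

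Now $F^{(\kappa+1)}$ is a nonzero multiple of $(1-u^2)^{\alpha-1}$, and
$$\frac{d^{2i}}{du^{2i}}(1-u^2)^{\alpha-1}=(1-u^2)^{\alpha-1-2i}q_i(u^2),$$
where $\deg q_i\le i$. Moreover, $q_i(0)=(-1)^i(2i)!\binom{\alpha-1}{i}\ne0$, because $\alpha\notin\mathbb N$. The coefficient of $\rho^{\kappa+1+2i}$ in $Y$ is thus a nonzero multiple of
$$x^{1-2\alpha}(x^2-a^2)_+^{\alpha+\kappa}\cdot x^{2i}q_i(a^2/x^2).$$
The last factor has degree exactly $i$ in $x^2$. By Lemma 2.1 and (2.4), every polynomial $R$ of degree less than $n$ satisfies
$$P\big[\xi\,(\xi^2-a^2)_+^\kappa R(\xi^2)\big]\in\overline\Sigma_{Cn}, \tag{5.1}$$
with $C$ independent of $a$.

Write $g=g(0)+P\psi$ as in Lemma 2.2, and put $\Psi(y)=\psi(\sqrt y)/\sqrt y$. The functions $\Psi(4^{-l}y)$, $l\in\mathbb N_0$, are holomorphic and uniformly bounded on a fixed complex neighborhood of $[1/4,1]$.

Let $n>2\kappa$. By Bernstein's theorem and Cauchy's estimates, each of these functions is within $Ce^{-cn}$, in $C^\kappa[1/4,1]$, of a polynomial of degree less than $n$. A Hermite correction of degree less than $2\kappa$ makes the derivatives of orders less than $\kappa$ exact at both endpoints and preserves this estimate. When $\kappa=0$, all Hermite polynomials are understood to be zero.

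Define a piecewise polynomial $S$ on $[0,1]$ as follows.

- On $[4^{-l-1},4^{-l}]$, for $0\le l<n$, use the rescaled approximant just constructed.
- On $[4^{-n-1},4^{-n}]$, use the Hermite polynomial of degree less than $2\kappa$ with zero data at the left endpoint and the data of $\Psi$ at the right endpoint. By rescaling, it is bounded independently of $n$.
- On $[0,4^{-n-1}]$, put $S=0$.

The derivatives of $S$ of orders less than $\kappa$ are continuous. Hence
$$S(y)=\sum_{l=1}^{n+1}(y-4^{-l})_+^\kappa R_l(y),\qquad\deg R_l<n .$$
Furthermore, $|\psi(\xi)-\xi S(\xi^2)|\le Ce^{-cn}+C2^{-n}$ a.e. on $(0,1]$. Applying $P$ and (5.1), we find an element of $\overline\Sigma_{Cn^2}$ within $Ce^{-cn}$ of $g$. This proves the upper bound. □

## 6. Conclusions

For piecewise smooth profiles, the universal approximation theorem of [1] can be improved to geometric convergence on all analytic targets exactly when the profile is not piecewise polyharmonic. For piecewise polyharmonic profiles with a break, it can be improved to superalgebraic convergence on all smooth targets exactly when $2\mu+2$ is not an odd integer. An arbitrarily small change of $\mu$ can therefore remove saturation, which gives a precise instance of the benefit of tuning suggested in [1].

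The lower bounds hold for arbitrary parameters. The upper bounds use coalescing nodes and do not control the weights. The order in Theorem 5.1(i) is exact, whereas the optimal power of $N$ in the exponent of Theorem 5.1(ii) is only located between $1/2$ and $3/4$.

## References

1. I. Marrero, Relaxed conditions for universal approximation by radial basis function neural networks of Hankel translates, *AIMS Math.*, **10** (2025), 10852–10865.
2. I. Marrero, Radial basis function neural networks of Hankel translates as universal approximators, *Anal. Appl. (Singap.)*, **17** (2019), 897–930.
3. C. Arteaga, I. Marrero, Universal approximation by radial basis function networks of Delsarte translates, *Neural Netw.*, **46** (2013), 299–305.
4. M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Netw.*, **6** (1993), 861–867.
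5. Y. Liao, S. C. Fang, H. L. W. Nuttle, Relaxed conditions for radial-basis function networks to be universal approximators, *Neural Netw.*, **16** (2003), 1019–1028.
6. H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.*, **8** (1996), 164–177.
7. P. Geuchen, F. Voigtlaender, Optimal approximation using complex-valued neural networks, arXiv:2303.16813.
8. R. A. DeVore, G. G. Lorentz, *Constructive approximation*, Berlin: Springer, 1993.
9. T. Mao, J. Xu, Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere, arXiv:2510.04060.
10. T. Wenzel, Sharp inverse statements for kernel approximation: Superconvergence and saturation, arXiv:2601.01808.
11. M. Voorhoeve, A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, *Indag. Math.*, **37** (1975), 417–424.
12. G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, Estimating the number of real zeros of linear combinations of radicals of polynomials, arXiv:2609.02871.
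13. R. DeVore, K. Scherer, Variable knot, variable degree spline approximation to $x^\beta$, in: *Quantitative approximation*, New York: Academic Press, 1980, 121–131.
14. B. M. Levitan, Expansion in Fourier series and integrals with Bessel functions, *Uspekhi Mat. Nauk*, **6** (1951), no. 2, 102–143.
15. T. Ransford, *Potential theory in the complex plane*, Cambridge: Cambridge University Press, 1995.
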